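\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bh}{\mathbf h}
\newcommand{\bmm}{\mathbf m}
\newcommand{\by}{\mathbf y}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{Joint}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Trade-Off between Communication and Recommendation Set Size in AI-Assisted Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user of an AI shopping assistant pays twice: once to describe her preferences, and once to inspect the products she is shown. \citet{DJK} model this trade-off on a sphere in $d$ dimensions. Their main theorem finds the limit of the optimal payoff for large $d$, determines how the optimal policy moves with the two costs, and shows that the user stops communicating when communication is expensive enough.

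We give a short, self-contained proof of the whole theorem. Projected onto a suitable plane, the recommendations are governed by a convex rate function on the unit disc, and one application of convexity replaces the tail asymptotics of the original proof. In the same coordinates the search decision can be solved explicitly. The argument also shows that the limiting problem has a unique solution, and it gives the boundary between the \textit{hybrid} and \textit{search-only} regimes in closed form.
\end{abstract}

\section{Introduction}
An assistant that recommends products knows the catalogue but not the customer. The customer can close this gap by writing a more careful request, or by looking through a longer list of suggestions. Both take effort, and a platform has to decide how much of each to ask for.

\citet{DJK}, henceforth DJK, answer this question for an assistant that samples recommendations from its posterior belief. Their main result is the theorem titled \textit{Asymptotics of Interaction Policy} (Theorem~4 there). Its statement is simple, but its proof passes through several delicate asymptotic estimates.

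\smallskip
\noindent\textbf{Research Question.} \emph{Is there a short, elementary argument that yields the limiting payoff, the comparative statics and the search-only regime?}
\smallskip

We provide one. It uses Jensen's inequality, calculus, and the law of two coordinates of a uniform point on a sphere. No result of DJK is assumed.

\subsection{Main Contributions}
There are three contributions. First, we derive every probabilistic estimate from one convexity inequality (Lemma~\ref{lem:disc}). The estimates are uniform in the number of recommendations, so convergence of the optimal payoff follows at once, together with a rate. Second, we obtain the comparative statics from an explicit formula for the marginal value of communication (Proposition~\ref{prop:marginal}). Third, we read off from that formula the uniqueness of the optimum and the exact switching curve.

\subsubsection{Model:}
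We keep the model of DJK unchanged. Preferences and products are unit vectors, and utility is their inner product. The user sends a message of precision $\kappa$, receives $n$ posterior samples, and takes the best one. She pays for the information in the message and for $\log n$.

\subsubsection{Results and Insights:}
\paragraph{Convexity in place of tail asymptotics:}
DJK describe a recommendation by two coordinates $(w,x)$ in which utility is nonlinear. They bound normalizing integrals by Laplace's method, estimate the tail of the utility in local coordinates along a curved level set, and then invert the tail exponent. In the coordinates $z=(w,x\sqrt{1-w^2})$, utility is linear and the rate function is convex on the unit disc. Shrinking the disc towards a point then bounds the probability of landing near that point, and this bound is all we need.

\paragraph{Optimizing search first:}
For the comparative statics, DJK work at an interior optimum with a nondegenerate Hessian, and they justify the sign of the key cross derivative by an economic argument. We instead optimize the set size first, which amounts to solving a quadratic equation. What remains is a single-peaked problem in one variable. The required signs are then proved, and boundary optima are covered too.

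\subsection{Related Work}
\paragraph{AI-Assisted Search:}
The closest work is DJK, and we know of no other proof of their theorem. The model, the scaling, the rate function and the limiting problem are theirs. We also reuse two of their steps: replacing the message fidelity by its typical value, and discarding policies that cost more than the largest possible utility. \citet{Park} and \citet{Kumar} study costly preference elicitation in other models.

\paragraph{Maxima of Many Samples:}
That the best of exponentially many samples lies at the edge of a sublevel set of the rate function is familiar from the random energy model \citep{Derrida}. \citet{Fresen} proves a geometric version for samples from a log-concave density, and \citet{Yang} relate best-of-$n$ sampling to exponential tilting. Our two devices are also known. Bounding an expected maximum by an exponential moment is standard \citep[Section~2.5]{BLM}. Shrinking a convex set towards a point and comparing volumes is the argument that \citet{BK} use for universal portfolios.

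\paragraph{Comparative Statics:}
Deducing monotone policies from increasing differences is classical \citep{Topkis}. The work here lies in verifying that property for this model.

\section{Model Description}\label{sec:model}
Let $d\ge4$, and let $\sigma$ be the uniform probability measure on the unit sphere $\mathcal S^{d-1}\subset\mathbb R^d$. The user's preference is $\bh\sim\sigma$.

\smallskip
\noindent\textbf{Interaction:} A policy is a precision $\kappa\ge0$ and an integer $n\ge1$.
\begin{enumerate}[label=(\roman*)]
\item \textit{Communication:} Given $\bh$, the message $\bmm$ has $\sigma$-density proportional to $e^{\kappa\langle\bh,\bmm\rangle}$. The posterior $q_\kappa(\cdot\mid\bmm)$ therefore has $\sigma$-density proportional to $e^{\kappa\langle\cdot,\bmm\rangle}$.
\item \textit{Recommendation:} Given $(\bh,\bmm)$, the products $\bt_1,\dots,\bt_n$ are i.i.d.\ with law $q_\kappa(\cdot\mid\bmm)$.
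\item \textit{Search:} The user takes the product with the largest $\langle\bh,\bt_i\rangle$.
\end{enumerate}

\noindent\textbf{Objective:} Write $U_d(\kappa,n)=\EE\max_i\langle\bh,\bt_i\rangle$ and $D_d(\kappa)=D_{\mathrm{KL}}(q_\kappa(\cdot\mid\bmm)\,\|\,\sigma)$. By symmetry, the latter does not depend on $\bmm$. For cost parameters $\lambda_s,\lambda_c>0$, the payoff is
\[
\mathcal P_d(\kappa,n)=U_d(\kappa,n)-\lambda_s\log n-\lambda_cD_d(\kappa).
\]
Throughout, we parametrize $\kappa\in[0,\infty)$ by $\rho\in[0,1)$ through
\[
N=d-3,\qquad k=\frac{\rho}{1-\rho^2},\qquad \kappa=Nk.
\]
For $\alpha\ge0$, DJK define $f(\rho,\alpha)$ as the maximum of $\rho w+\sqrt{1-\rho^2}\sqrt{1-w^2}\,x$ over all $w,x\in(-1,1)$ with
\[
-k(w-\rho)-\tfrac12\log\frac{(1-w^2)(1-x^2)}{1-\rho^2}\le\alpha .
\]
For $c_s,c_c>0$, their limiting problem is
\begin{equation}\label{eq:opt}
\OPT=\max_{\rho\in[0,1),\ \alpha\ge0}F(\rho,\alpha),\qquad
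F(\rho,\alpha)=f(\rho,\alpha)-c_s\alpha+\frac{c_c}2\log(1-\rho^2).
\end{equation}

\subsection{Projection of Recommendations onto a Disc}
The map $(w,x)\mapsto z=(w,x\sqrt{1-w^2})$ is a bijection from $(-1,1)^2$ onto the open unit disc $B$, and $1-|z|^2=(1-w^2)(1-x^2)$. With $e_1=(1,0)$ and $u_\rho=(\rho,\sqrt{1-\rho^2})$, we thus have
\[
f(\rho,\alpha)=\max\{\langle u_\rho,z\rangle: I_\rho(z)\le\alpha\},\qquad
I_\rho(z)=-k(z_1-\rho)-\tfrac12\log\frac{1-|z|^2}{1-\rho^2}\quad(z\in B).
\]

The disc also appears in the model itself. Let $W=\langle\bh,\bmm\rangle$ be the message fidelity, and write $\bh=W\bmm+\sqrt{1-W^2}\,\by$ with $\by$ a unit vector orthogonal to $\bmm$. Put $Z_i=(\langle\bt_i,\bmm\rangle,\langle\bt_i,\by\rangle)$, so that $\langle\bh,\bt_i\rangle=\langle u_W,Z_i\rangle$.

Under $\sigma$, a pair of orthonormal coordinates has a rotation-invariant law whose squared norm is $\mathrm{Beta}(1,\frac{d-2}2)$, as one sees by normalizing a Gaussian vector. Its density is therefore proportional to $(1-|z|^2)^{(N-1)/2}$. The posterior multiplies this by $e^{\kappa z_1}$. Hence, whatever $(\bh,\bmm)$ is, the $Z_i$ are independent copies of a vector $Z$ with density
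\begin{equation}\label{eq:density}
\frac{1}{A_\rho}\,\frac{e^{-NI_\rho(z)}}{\sqrt{1-|z|^2}},\qquad z\in B,
\end{equation}
where $A_\rho$ is the normalizing constant. Since $\bh$ and $\bt_1$ have the same law given $\bmm$, the fidelity $W$ has the law of the first coordinate of $Z$.

\begin{lemma}\label{lem:disc}
Let $\rho\in[0,1)$ and $\eta=\big(2k+\log(3N^3)\big)/N$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Shape:} $I_\rho$ is strictly convex, vanishes at $\rho e_1$, tends to $\infty$ at the boundary of $B$, and satisfies $I_\rho(z)\ge\frac12|z-\rho e_1|^2$. The function $f(\rho,\cdot)$ is concave, $f(\rho,0)=\rho^2$, and
\[
0\le f(\rho,\alpha+\delta)-f(\rho,\alpha)\le\sqrt{2\delta}\qquad(\alpha,\delta\ge0).
\]
\item \emph{Exponential moment:} $1\le\EE e^{NI_\rho(Z)}=2\pi/A_\rho\le e^{N\eta}$.
\item \emph{Small discs:} $\PP(|Z-z|\le2/N)\ge Ne^{-N(I_\rho(z)+\eta)}$ for every $z\in B$.
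\end{enumerate}
\end{lemma}
Parts (ii) and (iii) come from the same inequality. The proof is in Appendix~\ref{app:lemma}.

\section{Main Results and Insights under Posterior Sampling}\label{sec:main}

\subsection{Intuition behind the Approximation}
Take $n=e^{N\alpha}$ recommendations. By Lemma~\ref{lem:disc}(ii), we should not expect any $Z_i$ to have a rate much above $\alpha$. By Lemma~\ref{lem:disc}(iii), any given point with rate a little below $\alpha$ is likely to have some $Z_i$ next to it. The sample thus fills the convex set $\{I_\rho\le\alpha\}$. Since $W$ is close to $\rho$, the user picks the point of this set that lies furthest in the direction $u_\rho$, and she receives $f(\rho,\alpha)$.

\subsection{Results and Insights for \texorpdfstring{$d\to\infty$}{large d}}
The first two propositions make this picture precise. Write $\varepsilon_d=\sqrt{\log d/d}$.

\begin{proposition}[Utility]\label{prop:utility}
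Fix $\rho_0<1$. Uniformly over $\rho\in[0,\rho_0]$ and $n\ge1$,
\[
U_d(\kappa,n)=f\Big(\rho,\frac{\log n}N\Big)+O(\varepsilon_d).
\]
\end{proposition}

\begin{proposition}[Information]\label{prop:kl}
The function $D_d$ is nondecreasing. For fixed $\rho_0<1$, uniformly over $\rho\in[0,\rho_0]$,
\[
D_d(\kappa)/N=-\tfrac12\log(1-\rho^2)+O(\varepsilon_d).
\]
\end{proposition}

To solve \eqref{eq:opt}, put $r=1/(1-\rho^2)\in[1,\infty)$ and define
\[
G(r,c_s)=\max_{\alpha\ge0}\{f(\rho,\alpha)-c_s\alpha\},\qquad M(r,c_s)=2r\,\frac{\partial G}{\partial r}.
\]
The message carries information $\frac12\log r$ per dimension. So $M$ is the marginal value of information when search is chosen optimally.

\begin{proposition}[Marginal value of communication]\label{prop:marginal}
The function $G$ is smooth, and convex in $c_s$. The maximum defining it is attained only at $\hat\alpha(r,c_s)=-\partial G/\partial c_s$, which is positive. Let $\beta=1/c_s$, and define $R>1$ and $T$ by
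\begin{equation}\label{eq:R}
R(R-1)=r(r-1)+2\beta(r-1)+\beta^2,\qquad T=R+r+\beta-1 .
\end{equation}
Then
\begin{equation}\label{eq:M}
M=\frac1R\Big(1+\frac{2r-1}{T}\Big),\qquad 0<M<\frac2r,\qquad
\frac{\partial M}{\partial r}<0,\qquad\frac{\partial M}{\partial c_s}>0 .
\end{equation}
\end{proposition}

In words, information has diminishing returns, and it is worth more when search is expensive. These two facts give the second and third parts of the theorem.

\begin{theorem}[Limiting interaction policy]\label{thm:main}
Fix $c_s,c_c>0$, and let $\lambda_s=c_s/d+o(1/d)$ and $\lambda_c=c_c/d+o(1/d)$. Problem \eqref{eq:opt} has a unique solution $(\rho^*,\alpha^*)$, and $\alpha^*>0$. Set
\[
\kappa^*_\infty=\frac{(d-3)\rho^*}{1-(\rho^*)^2},\qquad n^*_\infty=\lfloor e^{d\alpha^*}\rfloor,\qquad
\bar c_c(c_s)=c_s\,\frac{c_s+4-\sqrt{c_s^2+4}}{c_s+\sqrt{c_s^2+4}} .
\]
\begin{enumerate}
\item \emph{Convergence:} $\displaystyle\lim_{d\to\infty}\max_{\kappa,n}\mathcal P_d(\kappa,n)=\lim_{d\to\infty}\mathcal P_d(\kappa^*_\infty,n^*_\infty)=\OPT$.
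\item \emph{Monotonicity:} On all of $(0,\infty)^2$, $\rho^*$ is nonincreasing in $c_c$ and nondecreasing in $c_s$, while $\alpha^*$ is nondecreasing in $c_c$ and nonincreasing in $c_s$. Both are smooth off the curve $c_c=\bar c_c(c_s)$, and there
\[
\frac{\partial\rho^*}{\partial c_c}\le0,\qquad\frac{\partial\rho^*}{\partial c_s}\ge0,\qquad
\frac{\partial\alpha^*}{\partial c_c}\ge0,\qquad\frac{\partial\alpha^*}{\partial c_s}\le0 .
\]
\item \emph{Search-only regime:} $\rho^*=0$ if and only if $c_c\ge\bar c_c(c_s)$. Moreover, $0<\bar c_c(c_s)<\min\{c_s,2\}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} contains the theorem of DJK, and adds uniqueness and the value of the threshold. The three propositions and the theorem are proved in Appendix~\ref{app:main}.

\subsubsection{Regimes of Operation}
\paragraph{Hybrid regime:} If $c_c<\bar c_c(c_s)$, the user both communicates and searches. She adds information until its marginal value $M$ falls to its price $c_c$.

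\paragraph{Search-only regime:} If $c_c\ge\bar c_c(c_s)$, even the first unit of information is not worth its price. Because $\bar c_c(c_s)<c_s$, this can happen while communication is still the cheaper activity. For example, $\bar c_c(1)\approx0.854$.

\paragraph{The switching curve:} As $c_c$ rises to $\bar c_c(c_s)$, the precision $\rho^*$ vanishes like a square root (see Appendix~\ref{app:thm}). So $\partial\rho^*/\partial c_c$ does not exist on the curve. There, the inequalities that DJK state for derivatives must be read as the monotonicity in part~2.

\subsection{Results and Insights for Finite \texorpdfstring{$d$}{d}}
The proof of convergence tracks its error, so it also gives the performance gap of DJK (their Theorem~5).

\begin{corollary}[Gap in finite dimension]\label{cor:gap}
If $\lambda_s=c_s/d$ and $\lambda_c=c_c/d$, then
\[
0\le\max_{\kappa,n}\mathcal P_d(\kappa,n)-\mathcal P_d(\kappa^*_\infty,n^*_\infty)=O\big(\sqrt{\log d/d}\big),
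\]
with a constant that depends only on $c_s$ and $c_c$.
\end{corollary}

\section{Recommendations from a Tilted Distribution}
DJK also consider recommendations $\bt_i=v\bmm+\sqrt{1-v^2}\,\mathbf Y_i$, where $v\in[-1,1]$ is fixed and the $\mathbf Y_i$ are independent uniform unit vectors orthogonal to $\bmm$. The same estimates cover this scheme. Its expected utility is
\[
v\,\EE W+\sqrt{1-v^2}\;\EE\big[\sqrt{1-W^2}\big]\,U_{d-1}(0,n).
\]
Fix $\rho$ and take $n=\lfloor e^{d\alpha}\rfloor$. By Proposition~\ref{prop:utility} and \eqref{eq:conc} below, this tends to $v\rho+\sqrt{(1-v^2)(1-\rho^2)(1-e^{-2\alpha})}$. The rest is the calculation of DJK. With $\gamma=-\frac12\log(1-\rho^2)$, the maximum over $v$ is $\sqrt{1-e^{-2(\alpha+\gamma)}}$, and the cost is $c_s\alpha+c_c\gamma$. Only the sum $\alpha+\gamma$ produces utility, so when $c_s\ne c_c$ only the cheaper activity is used.

\section{Conclusion}
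The high-dimensional interaction reduces to maximizing a linear function over the sublevel sets of a convex function on a disc. Convexity shows that the recommendations fill these sets. The first-order condition of the same planar problem gives the marginal value of communication, and with it the comparative statics and the switching curve.

\appendix
\section{Proof of Lemma \ref{lem:disc}}\label{app:lemma}
In the appendices we write $I=I_\rho$ and $u=u_\rho$.

\begin{proof}
(i) The Hessian of $I$ is $(1-|z|^2)^{-1}\mathrm{Id}+2(1-|z|^2)^{-2}zz^{\top}\succeq\mathrm{Id}$, and both $I$ and $\nabla I$ vanish at $\rho e_1$. This gives the claims about $I$, the boundary behavior being clear from the formula. The function $f(\rho,\cdot)$ maximizes a linear function under a convex constraint, so it is nondecreasing and concave. Also $f(\rho,0)=\langle u,\rho e_1\rangle=\rho^2$. Since $I(z)\le\delta$ implies $|z-\rho e_1|\le\sqrt{2\delta}$, concavity gives
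\[
f(\rho,\alpha+\delta)-f(\rho,\alpha)\le f(\rho,\delta)-f(\rho,0)\le\sqrt{2\delta}.
\]

(ii) and (iii) We have $\int_B(1-|z|^2)^{-1/2}dz=2\pi$. So \eqref{eq:density} gives $\EE e^{NI(Z)}=2\pi/A_\rho$, which is at least $1$ because $I\ge0$.

Fix $z\in B$. The map $y\mapsto z+(y-z)/N$ has Jacobian $N^{-2}$ and sends $B$ into the points of $B$ within distance $2/N$ of $z$. By convexity and $I\ge0$,
\[
N\,I\big(z+(y-z)/N\big)\le NI(z)+I(y).
\]
Moreover, $e^{-I(y)}\ge e^{-2k}\sqrt{1-|y|^2}$ and $\int_B\sqrt{1-|y|^2}\,dy=2\pi/3$. Dropping the factor $(1-|\cdot|^2)^{-1/2}\ge1$ from \eqref{eq:density}, we obtain
\[
A_\rho\,\PP(|Z-z|\le2/N)\ \ge\ \frac{e^{-NI(z)}}{N^2}\int_Be^{-I(y)}dy\ \ge\ 2\pi Ne^{-N(I(z)+\eta)} .
\]
As $A_\rho\le2\pi$, this proves (iii). Taking $z=\rho e_1$ and bounding the probability by $1$ gives $A_\rho\ge2\pi e^{-N\eta}$, which completes (ii).
\end{proof}

\section{Proofs of Results in Section \ref{sec:main}}\label{app:main}
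For $\rho\le\rho_0$, the number $k$ is bounded and $\sqrt\eta=O(\varepsilon_d)$. In the next two proofs, implied constants depend only on $\rho_0$.

\subsection{Proof of Proposition \ref{prop:utility}}
\begin{proof}
Let $\alpha=(\log n)/N$. By Jensen's inequality and Lemma~\ref{lem:disc}(ii),
\begin{equation}\label{eq:max}
\EE\max_iI(Z_i)\le\frac1N\log\EE\sum_{i=1}^ne^{NI(Z_i)}\le\alpha+\eta .
\end{equation}
The case $n=1$ and Lemma~\ref{lem:disc}(i) give
\begin{equation}\label{eq:conc}
\EE|W-\rho|\le\EE|Z-\rho e_1|\le\sqrt{2\eta}.
\end{equation}
Let $V=\max_i\langle u,Z_i\rangle$. Since $|\sqrt{1-W^2}-\sqrt{1-\rho^2}|\le2|W-\rho|/\sqrt{1-\rho^2}$, we have $|U_d(\kappa,n)-\EE V|\le\EE|u_W-u|=O(\varepsilon_d)$. It remains to compare $\EE V$ with $f(\rho,\alpha)$.

\textit{Upper bound:} By the definition of $f$, we have $V\le f(\rho,\max_iI(Z_i))$. Jensen's inequality, \eqref{eq:max} and Lemma~\ref{lem:disc}(i) give
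\[
\EE V\le f(\rho,\alpha+\eta)\le f(\rho,\alpha)+\sqrt{2\eta}.
\]

\textit{Lower bound:} If $\alpha\le\eta$, one sample suffices. By \eqref{eq:conc}, $\EE V\ge\rho^2-\sqrt{2\eta}\ge f(\rho,\alpha)-2\sqrt{2\eta}$. If $\alpha>\eta$, let $z$ attain $f(\rho,\alpha-\eta)$. By Lemma~\ref{lem:disc}(iii), each $Z_i$ lies within $2/N$ of $z$ with probability at least $N/n$. So all of them miss with probability at most $e^{-N}$. As $V$ and $\langle u,z\rangle$ lie in $[-1,1]$,
\[
\EE V\ge\langle u,z\rangle-2/N-2e^{-N}\ge f(\rho,\alpha)-\sqrt{2\eta}-2/N-2e^{-N}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:kl}}
\begin{proof}
The function $\Lambda(\kappa)=\log\int e^{\kappa\langle\bt,\bmm\rangle}\sigma(d\bt)$ is convex, and $D_d=\kappa\Lambda'-\Lambda$. Hence $D_d'=\kappa\Lambda''\ge0$.

The likelihood ratio of the posterior to $\sigma$ depends only on $z_1=\langle\bt,\bmm\rangle$. It is therefore the ratio of the densities \eqref{eq:density} at $\rho$ and at $0$, namely $(A_0/A_\rho)(1-\rho^2)^{-N/2}e^{\kappa(z_1-\rho)}$. Taking its expected logarithm gives
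\[
\frac{D_d(\kappa)}N=-\frac12\log(1-\rho^2)+k\,\EE(W-\rho)+\frac1N\log\frac{A_0}{A_\rho}.
\]
The last two terms are $O(\varepsilon_d)$, by \eqref{eq:conc} and Lemma~\ref{lem:disc}(ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:marginal}}
\begin{proof}
\textit{The value of search:} When $\langle u,z\rangle-c_s\alpha$ is maximized subject to $I(z)\le\alpha$, the constraint must bind. So
\[
G=\max_{z\in B}\{\langle u,z\rangle-c_sI(z)\},
\]
which is convex in $c_s$. By Lemma~\ref{lem:disc}(i) there is a unique maximizer $\hat z$, and hence a unique optimal exponent $\hat\alpha=I(\hat z)$. It is positive because $c_s\nabla I(\hat z)=u\ne0$. This first-order condition reads
\[
R\hat z=ke_1+\beta u,\qquad\text{where }R=1/(1-|\hat z|^2).
\]
Take squared norms, and use $k\rho=r-1$ and $k^2=r(r-1)$. The result is \eqref{eq:R}. In particular $R$ is smooth, $R>r$, and $\partial R/\partial\beta>0$. Since $\langle ke_1+\beta u,\hat z\rangle=R|\hat z|^2=R-1$, we get
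\begin{equation}\label{eq:G}
G=c_s\Big(R-r-\frac12\log\frac Rr\Big).
\end{equation}
So $G$ is smooth. The line $c\mapsto\langle u,\hat z\rangle-c\hat\alpha$ touches $G(r,\cdot)$ from below at $c_s$, and therefore $\partial G/\partial c_s=-\hat\alpha$.

\textit{The formula for $M$:} Equation \eqref{eq:R} can be rewritten as $(r+\beta-R)T=\beta$. Hence $R<r+\beta$ and $c_s(R-r)=1-1/T$. With a prime for $\partial/\partial r$, differentiating \eqref{eq:R} gives
\[
R'=\frac{2r+2\beta-1}{2R-1}>1 .
\]
Differentiating \eqref{eq:G} now yields
\begin{equation}\label{eq:M2}
M=c_s\Big(\frac{r(2R-1)R'}{R}-(2r-1)\Big)=\frac{2r-c_s(R-r)(2r-1)}{R}=\frac1R\Big(1+\frac{2r-1}T\Big).
\end{equation}

\textit{The signs:} Since $R>r$ and $T>2r-1$, we have $0<M<2/r$. Both $R$ and $T$ have positive derivatives in $\beta=1/c_s$, so $\partial M/\partial c_s>0$. Finally, $M=(T+2r-1)/(RT)$ and $T'=R'+1$, so
\[
\frac{M'}M=\Big(\frac{R'+1}{T+2r-1}-\frac{R'+1}{T}\Big)+\Big(\frac2{T+2r-1}-\frac{R'}R\Big).
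\]
The first bracket is negative. So is the second, because $T+2r-1\ge R+r+\beta>2R$ and $R'>1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:gap}}\label{app:thm}
\begin{proof}
\textit{Uniqueness and part 3:} After optimizing over $\alpha$, the objective in \eqref{eq:opt} is $G(r,c_s)-\frac{c_c}2\log r$. Its derivative in $r$ is $(M-c_c)/(2r)$, and by \eqref{eq:M}, $M$ decreases strictly to $0$. The unique solution is therefore
\begin{equation}\label{eq:sol}
r^*=\min\{r\ge1:M(r,c_s)\le c_c\},\qquad\rho^*=\sqrt{1-1/r^*},\qquad\alpha^*=\hat\alpha(r^*,c_s)>0 .
\end{equation}
So $\rho^*=0$ exactly when $c_c\ge M(1,c_s)$. At $r=1$, equation \eqref{eq:R} gives $R=(c_s+\sqrt{c_s^2+4})/(2c_s)$, and \eqref{eq:M2} gives
\[
M(1,c_s)=\frac{c_s+2}R-c_s=\bar c_c(c_s).
\]
This lies in $(0,2)$ by \eqref{eq:M}, and it is below $c_s$ because $\sqrt{c_s^2+4}>2$.

\smallskip
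\textit{Part 2:} As $M$ increases with $c_s$, formula \eqref{eq:sol} shows that $r^*$ is nonincreasing in $c_c$ and nondecreasing in $c_s$. The same then holds for $\rho^*$. By Proposition~\ref{prop:marginal},
\[
\frac{\partial\hat\alpha}{\partial r}=-\frac1{2r}\frac{\partial M}{\partial c_s}<0,\qquad
\frac{\partial\hat\alpha}{\partial c_s}=-\frac{\partial^2G}{\partial c_s^2}\le0 .
\]
Hence $\alpha^*=\hat\alpha(r^*,c_s)$ is nondecreasing in $c_c$ and nonincreasing in $c_s$.

For $c_c>\bar c_c(c_s)$ we have $r^*=1$. For $c_c<\bar c_c(c_s)$, the point $r^*>1$ solves $M=c_c$ and is smooth by the implicit function theorem. So $\rho^*$ and $\alpha^*$ are smooth off the curve, and their derivatives have the stated signs. As $c_c\uparrow\bar c_c(c_s)$, we have $r^*-1\sim(\bar c_c(c_s)-c_c)/|M'(1,c_s)|$, which is the square-root behavior of $\rho^*$ noted earlier.

\smallskip
\textit{Part 1 and the corollary:} Choose $\rho_0\in(\rho^*,1)$ and $\alpha_0>\alpha^*$ such that $-\frac{c_c}2\log(1-\rho_0^2)>1$ and $c_s\alpha_0>1$. Write $\alpha=(\log n)/N$. For large $d$, any policy with $\rho>\rho_0$ or $\alpha>\alpha_0$ costs more than $1$; in the first case we use both claims of Proposition~\ref{prop:kl}. Such a policy has negative payoff, whereas $\mathcal P_d(0,1)=0$. So the maximum of $\mathcal P_d$ is attained on the compact set of policies with $\rho\le\rho_0$ and $\alpha\le\alpha_0$. Uniformly on this set, Propositions~\ref{prop:utility} and~\ref{prop:kl} give
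\[
\mathcal P_d(\kappa,n)=F(\rho,\alpha)+O(\Delta_d),\qquad
\Delta_d=\varepsilon_d+|N\lambda_s-c_s|+|N\lambda_c-c_c|\longrightarrow0 .
\]
The policy $(\kappa_\infty^*,n_\infty^*)$ has $\rho=\rho^*$ and $\alpha=\alpha^*+O(1/d)$, so it belongs to this set for large $d$. By Lemma~\ref{lem:disc}(i), its value of $F$ is $\OPT+O(d^{-1/2})$. Therefore
\[
\OPT-O(\Delta_d)\le\mathcal P_d(\kappa^*_\infty,n^*_\infty)\le\max_{\kappa,n}\mathcal P_d(\kappa,n)\le\OPT+O(\Delta_d),
\]
which proves part 1. If $\lambda_s=c_s/d$ and $\lambda_c=c_c/d$, then $\Delta_d=O(\varepsilon_d)$, which proves Corollary~\ref{cor:gap}.
\end{proof}

\end{document}
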